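# A Short Proof of Conservative Linear Envelopes for Hamilton-Jacobi Reachability with Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The envelope theorem of Sharpless, Chow and Herbert bounds the value of a nonlinear *Reach* or *Avoid* game by that of a linear game in which an adversary chooses the linearization error. The error is measured only on a set containing all trajectories with terminal cost at most $c$, and the bound holds where the true value of the game in question is at most $c$. We give a short proof for dynamics that are Lipschitz in the state, compact input sets and a continuous terminal cost. Projecting the linearization error onto the allowed error set produces a system that the adversary can always imitate. By backward uniqueness, this system has the same costs as the true one up to level $c$. These two observations handle both games at once, apart from an *Avoid* value exactly equal to $c$, which takes one further limit. Two examples show that neither restriction above can simply be dropped.

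## I. Introduction

Safety certificates for a controlled system must hold against every admissible disturbance. *Hamilton-Jacobi reachability* (HJR) obtains such certificates from the value of a zero-sum differential game [2]. Computing that value on a grid is practical only in low dimension. For suitable linear problems, the *Hopf formula* instead evaluates it one state at a time [3], so it is useful to know when a linear game certifies a nonlinear one.

*Conservative linearization* treats the residual of a linear model as a bounded input. This is well established in set propagation [4], [5], including backward reachability in discrete time [6]. Sharpless, Chow and Herbert brought it to Hopf reachability by giving the residual to an antagonistic player. Their main theorem [1, Thm. 3] states that the resulting linear game is conservative, even though the residual is bounded only on a tube of trajectories. They later extended the approach to state-augmented models [7]. Related bounds in Koopman coordinates are derived in [8] under a viscosity comparison principle.

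The proof in [1] lets the error player reproduce the residual along the true trajectory. That play is known to be admissible only while the trajectory stays in the tube. The proof therefore introduces a threshold and a margin, selects a disturbance strategy that keeps every play below the threshold, and verifies admissibility for that strategy. It yields the *Avoid* inequality where the value is strictly below $c$. The *Reach* inequality is left as analogous, although in that game the controller may leave the tube and make the residual inadmissible.

In this work, we remove the admissibility question by *clipping* the residual before any player moves. The idea that the error player imitates the residual comes from [1]. Modifying a vector field outside a region of interest is a classical device, used in HJR by Xue, Fränzle and Zhan [9] through Kirszbraun's extension theorem. Our addition is to choose a modification that the error player can realize, and to compare it with the true system backward from the terminal time.

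The contributions are the following.

1. We prove both inequalities of [1, Thm. 3], each on the closed $c$-sublevel set of its own true value, from elementary facts about Lipschitz differential equations.
2. We obtain the set inclusions and the transfer of winning controls in [1, Cor. 1] from the same argument. Feedback laws are also covered, under a well-posedness assumption in the *Reach* game.
3. We settle by example two points on which the wording of the theorem in [1] allows more than one reading.

## II. Preliminaries

Fix any $t<T$ and nonempty compact sets $\mathcal U\subset\mathbb R^{n_u}$ and $\mathcal D\subset\mathbb R^{n_d}$. We consider

$$
\dot\xi(\tau)=f(\xi(\tau),u(\tau),d(\tau),\tau),\qquad \xi(\tau)\in\mathbb R^n,\quad \tau\in[t,T],
$$

with measurable inputs $u:[t,T]\to\mathcal U$ and $d:[t,T]\to\mathcal D$. Call a vector field *regular* if it is Borel measurable, bounded at the state $0$, and Lipschitz in the state uniformly in its other arguments. We assume that $f$ is regular, as it is under the assumptions of [1].

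The only outside result we use is the basic existence and uniqueness theorem, with Gronwall's estimate [10, App. C]. For a regular field and fixed inputs, exactly one trajectory passes through a given state at a given time, on $[t,T]$ or on any subinterval containing that time. Two trajectories $\xi,\zeta$ with the same inputs satisfy

$$
|\xi(s)-\zeta(s)|\le M\,|\xi(s')-\zeta(s')|,\qquad s,s'\in[t,T], \tag{1}
$$

where $M=e^{L(T-t)}$ and $L$ is the Lipschitz constant. The trajectories from a fixed initial state are bounded uniformly in the inputs.

### A. The Reach and Avoid Games

Let $J:\mathbb R^n\to\mathbb R$ be continuous, with target $\mathcal T\triangleq\{J\le0\}$. This includes the real-valued convex costs of [1]. For a regular field $h$ and an initial state $x$, let $\xi_h$ be the trajectory with $\xi_h(t)=x$ and inputs $(u,d)$, and write

$$
C_h(u,d)\triangleq J(\xi_h(T)).
$$

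A disturbance *strategy* $\mathfrak d$ maps control signals to disturbance signals non-anticipatively: for every $s$, controls that agree a.e. on $[t,s]$ have images that agree a.e. on $[t,s]$. The *Reach* and *Avoid* values are

$$
V_h(x,t)\triangleq\sup_{\mathfrak d}\inf_{u}C_h(u,\mathfrak d[u]),\qquad
V_h^-(x,t)\triangleq\inf_{\mathfrak d}\sup_{u}C_h(u,\mathfrak d[u]).
$$

Both are finite. The true values are $V\triangleq V_f$ and $V^-\triangleq V_f^-$.

The controller *wins* a play of *Reach* if the cost is negative, and a play of *Avoid* if it is positive. For the true game started at time $\tau$, the reach set $\mathcal R(\tau)$ consists of the states at which every strategy admits a winning control. The avoid set $\mathcal R^-(\tau)$ consists of the states at which some strategy admits none.

## III. Safe Envelopes by Clipping

### A. The Linear Game with Antagonistic Error

Let

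$$
\ell(x,u,d,\tau)\triangleq A(\tau)x+B_1(\tau)u+B_2(\tau)d+b(\tau)
$$

have continuous coefficients. Given a norm $\|\cdot\|$ and a bound $\delta^*\ge0$, let $\mathcal E\triangleq\{\varepsilon:\|\varepsilon\|\le\delta^*\}$. Write $C_{\ell+\varepsilon}(u,d,\varepsilon)$ for the terminal cost of

$$
\dot\xi=\ell(\xi,u,d,\tau)+\varepsilon(\tau),\qquad \xi(t)=x. \tag{2}
$$

An error strategy $\mathfrak e$ maps control signals non-anticipatively to measurable $\mathcal E$-valued signals. Following [1], define

$$
\begin{aligned}
V_{\delta^*}(x,t)&\triangleq\sup_{\mathfrak e,\mathfrak d}\,\inf_u\, C_{\ell+\varepsilon}(u,\mathfrak d[u],\mathfrak e[u]),\\
V^-_{\delta^*}(x,t)&\triangleq\inf_{\mathfrak e,\mathfrak d}\,\sup_u\, C_{\ell+\varepsilon}(u,\mathfrak d[u],\mathfrak e[u]).
\end{aligned}
$$

**Theorem 1** (Sharpless, Chow and Herbert [1, Thm. 3]). *Let $f$ be regular, $J$ continuous and $c\in\mathbb R$. Let $\hat{\mathcal S}_c$ be a bounded set containing every trajectory of $f$ on $[t,T]$, from any initial state and under any inputs, that ends in $\{J\le c\}$. Put*

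$$
\delta^*\triangleq\sup_{\hat{\mathcal S}_c\times\mathcal U\times\mathcal D\times[t,T]}\|f-\ell\|,
$$

*with $\sup\emptyset=0$. Then, for every $x$,*

$$
\begin{aligned}
V(x,t)\le c\ &\implies\ V(x,t)\le V_{\delta^*}(x,t),\\
V^-(x,t)\le c\ &\implies\ V^-(x,t)\ge V^-_{\delta^*}(x,t).
\end{aligned}
$$

The following example shows why the error player cannot simply play $f-\ell$.

**Running Example.** Take $n=1$, $[t,T]=[-1,0]$, $\mathcal U=[0,1]$, no disturbance, and

$$
f=u-\max(x-1,0),\qquad \ell=u,\qquad J=|x|-1,\qquad c=0.
$$

A trajectory that exceeds $1$ stays above $1$, so we may take $\hat{\mathcal S}_0=[-2,1]$. This gives $\mathcal E=\{0\}$. Although $V(1,t)=0$, the control $u\equiv1$ produces a nonzero residual from $x=1$. The residual therefore does not define an error strategy.

*Proof of Theorem 1.* Let $\Pi$ be the Euclidean projection onto the closed convex set $\mathcal E$, and define

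$$
r\triangleq\Pi\circ(f-\ell),\qquad g\triangleq\ell+r .
$$

Since $\Pi$ is $1$-Lipschitz, $g$ is regular. Since $\Pi$ fixes $\mathcal E$, we have $g=f$ at all states in $\hat{\mathcal S}_c$. Below, values are evaluated at $(x,t)$.

*Step 1: The error player can imitate $g$.* Given any strategy $\mathfrak d$, let $\xi_g$ be driven by $(u,\mathfrak d[u])$ and set

$$
\mathfrak e_{\mathfrak d}[u](\tau)\triangleq r\big(\xi_g(\tau),u(\tau),\mathfrak d[u](\tau),\tau\big).
$$

This signal is measurable and $\mathcal E$-valued, and on $[t,s]$ it depends only on $u|_{[t,s]}$. Hence $\mathfrak e_{\mathfrak d}$ is an error strategy. With this error, $\xi_g$ solves (2), so

$$
V_g\le V_{\delta^*},\qquad V_g^-\ge V_{\delta^*}^-. \tag{3}
$$

*Step 2: The costs of $f$ and $g$ agree up to level $c$.* Fix the inputs and a point $z$ with $J(z)\le c$. The $f$-trajectory ending at $z$ lies in $\hat{\mathcal S}_c$, where $f=g$, so it is also the unique $g$-trajectory ending at $z$. Thus

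$$
f\text{ and }g\text{ have the same trajectories ending in }\{J\le c\}. \tag{4}
$$

In particular, $\min(C_f,c)=\min(C_g,c)$ for all inputs. Truncation at $c$ commutes with suprema and infima, so

$$
\min(V,c)=\min(V_g,c),\qquad \min(V^-,c)=\min(V_g^-,c).
$$

With (3), this gives $V\le V_g\le V_{\delta^*}$ if $V\le c$, and $V^-=V_g^-\ge V^-_{\delta^*}$ if $V^-<c$.

*Step 3: The remaining case $V^-=c$.* Choose $\mathfrak d_k$ with $\sup_uC_f(u,\mathfrak d_k[u])\le c+1/k$, and then $u_k$ with $C_g(u_k,\mathfrak d_k[u_k])\ge V_g^--1/k$. Let $\xi_f^k,\xi_g^k$ be the trajectories from $x$ under these inputs. Along a subsequence, $\xi_f^k(T)\to z$ with $J(z)\le c$. By (4), under the same inputs $f$ and $g$ share a trajectory $\zeta^k$ ending at $z$. Applying (1) to $g$ and then to $f$, with a common $M$,

$$
|\xi_g^k(T)-z|\le M|x-\zeta^k(t)|\le M^2|\xi_f^k(T)-z|\to0 .
$$

Hence $V^-_{\delta^*}\le V_g^-\le J(z)\le c=V^-$. ∎

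Steps 1 and 2 replace the whole proof in [1] and also give the *Reach* inequality. They use no estimate on trajectories and no choice of a near-optimal strategy. Step 3 is needed only at the level $V^-=c$, which the strict inequalities in [1] do not cover. It does not assume that an optimal strategy exists, a property that can fail without convexity [11].

### B. Reachable Sets and Controllers

Define $\mathcal R_{\delta^*}(\tau)$ and $\mathcal R^-_{\delta^*}(\tau)$ as in Section II-A, with dynamics (2) and pairs $(\mathfrak d,\mathfrak e)$ in place of $\mathfrak d$. When $\mathcal T$ is compact, one valid choice of $\hat{\mathcal S}_0$ is the feasible tube of [1], the union of all trajectories ending in $\mathcal T$.

**Corollary 1** (cf. [1, Cor. 1]). *Under the hypotheses of Theorem 1 with $c=0$, the following hold for every starting time $\tau\in[t,T]$.*

1. *In either game, a control signal that wins the linear game against $(\mathfrak d,\mathfrak e_{\mathfrak d})$ wins the true game against $\mathfrak d$. Consequently,*
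$$
\mathcal R_{\delta^*}(\tau)\subseteq\mathcal R(\tau),\qquad \mathcal R^-_{\delta^*}(\tau)\supseteq\mathcal R^-(\tau).
$$
2. *Suppose that a feedback law wins on all its closed-loop trajectories of (2) from $(x,\tau)$, for all admissible $d$ and $\varepsilon$. In the Reach game, suppose also that for each $d$ the closed loop has at least one solution under $g$ and at most one under $f$. Then the law wins the true game against every $d$.*

The extra assumption in the second part holds for every sample-and-hold feedback.

*Proof.* Trajectories on $[\tau,T]$ extend backward to $[t,T]$, so Steps 1 and 2 apply from time $\tau$. By Step 1, a play against $(\mathfrak d,\mathfrak e_{\mathfrak d})$ is a play of $g$ against $\mathfrak d$. By (4), $f$ and $g$ have the same winning inputs. This proves the first part.

For the second part, note that a closed-loop trajectory of $g$ is a closed-loop trajectory of (2) with $\varepsilon=r$, and so it wins. In *Reach*, it then ends in $\mathcal T$, so by (4) it is the true closed-loop trajectory. In *Avoid*, a true closed-loop trajectory ending in $\mathcal T$ would by (4) be a losing closed-loop trajectory of $g$, which is impossible. ∎

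**Remark 1** (Time-varying error, cf. [1, Cor. 2]). Let $\delta^*(\tau)\ge0$ be a bounded Borel function that dominates $\|f-\ell\|$ at time $\tau$ along every $f$-trajectory ending in $\{J\le c\}$. Project at time $\tau$ onto the ball of radius $\delta^*(\tau)$. Then $g$ is still regular and equals $f$ along those trajectories, so both proofs apply unchanged.

## IV. Scope of the Theorem

Theorem 1 makes two points of the statement in [1] explicit. In each case the broader reading is false, even for control-affine dynamics with convex $\mathcal U$ and $J$.

### A. Each Game Uses Its Own Sublevel Set

The statement in [1] uses one symbol $\mathcal V_c$ for the domain of both inequalities, while its *Avoid* proof works on sublevel sets of $V^-$. The distinction matters. In the running example, $V(1,t)=0=c$, but $u\equiv1$ is optimal in both *Avoid* games and gives

$$
V^-(1,t)=1-e^{-1}<1=V^-_{\delta^*}(1,t).
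$$

Thus the condition $V^-\le c$ can be neither omitted nor replaced by $V\le c$.

### B. The Tube Ranges over All Initial States

One might ask $\hat{\mathcal S}_c$ to contain only the trajectories that start at the queried state and end in $\{J\le c\}$. This is insufficient for *Reach*. Take $[t,T]=[-1,0]$, $\mathcal U=[0,1]$, no disturbance, $c=0$, and

$$
f=(u,\,x_1),\qquad \ell=(u,\,-x_1),\qquad J=\max(|x_1|,|x_2+2|)-2 .
$$

From the origin, the true cost is $\int_t^T x_1(\tau)\,d\tau\ge0$, with equality only for the constant trajectory. Hence $V(0,t)=0$, and the weaker hypothesis would allow $\hat{\mathcal S}_0=\{0\}$ and $\delta^*=0$. Yet $u\equiv1$ steers the linear system to $(1,-\tfrac12)$, so $V_{\delta^*}(0,t)\le-\tfrac12<V(0,t)$.

For *Avoid* with $V^-(x,t)<c$, which is the case proved in [1], our argument does work under the weaker hypothesis. A true trajectory from $x$ with $C_f\le c$ is still a $g$-trajectory, so $\min(C_g,c)\le\min(C_f,c)$. Taking values and using (3) gives $V^-_{\delta^*}\le V_g^-\le V^-$.

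## V. Conclusion

For dynamics that are Lipschitz in the state, the envelope theorem of [1] reduces to two properties of the clipped field $g=\ell+\Pi\circ(f-\ell)$. The error player can always realize it, and it shares with $f$ every trajectory that ends in $\{J\le c\}$. The same two properties give the reachable-set inclusions and the transfer of winning controls.
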